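# A worst-case look at the bootstrapped Student $t$-statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő, Martsynyuk and Nasari studied the bootstrapped Student $t$-statistic $T^*$ conditionally on the bootstrap weights, for i.i.d. data with finite variance. We ask how close to normal the weights alone can force $T^*$ to be. For every vector of weights we determine, up to absolute constants, the largest Kolmogorov distance between $T^*$ and the normal law over all exchangeable samples of size $n$. No moments are assumed. The best possible order is $1/n$, and the normal scores $\Phi^{-1}((i-\frac12)/n)$ attain it. The expected normal order statistics give the exact order $(\log\log n)/n$, and the scores of van der Waerden and of Blom give $(\log n)/n$. Efron's scheme with $m\ge n$ draws gives $n^{-1/2}+(n/m)^{1/2}$. The proofs rest on an expansion for linear permutation statistics that is uniform over all coefficient vectors. It also shows that the smallest spherical cap discrepancy of a permutation orbit in $\mathbb R^n$ has order $1/n$, which answers a question of Perlman in sharp form.

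**Keywords:** Berry–Esseen bounds, conditioning on the weights, normal scores, permutation statistics, weighted bootstrap.

## 1 Introduction to the question posed

Let $X_1,\dots,X_n$, $n\ge3$, be a sample with mean $\bar X_n$ and variance $S_n^2=\sum_i(X_i-\bar X_n)^2/n>0$. Let $v_1,\dots,v_n\ge0$ be weights, not all equal, with sum $m$. Put
$$\bar X^*=\sum_i\frac{v_i}{m}X_i,\qquad S^{*2}=\sum_i\frac{v_i}m(X_i-\bar X^*)^2,\qquad V_n^2=\sum_i\Big(\frac{v_i}m-\frac1n\Big)^2 .$$
Csörgő, Martsynyuk and Nasari [6] proposed to study the bootstrapped $t$-statistics
$$T^*=\frac{\bar X^*-\bar X_n}{S_nV_n},\qquad T^{**}=\frac{\bar X^*-\bar X_n}{S^*/\sqrt m}$$
with the weights held fixed. For i.i.d. data with finite variance, they showed that $T^*$ is asymptotically normal when $\max_i(v_i/m-1/n)^2/V_n^2\to0$. They verified this condition, in probability, for Efron's multinomial weights with $m=o(n^2)$.

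In this approach the weights can be chosen, while the law of the data is unknown. This suggests the following question.

*For given weights, how far from normal can $T^*$ be when the law of the data is arbitrary, and which weights make this error smallest?*

The statistic $T^*$ depends only on the standardized weights $a_i=\sqrt n\,(v_i/m-1/n)/V_n$. They satisfy
$$\sum_ia_i=0,\qquad \sum_ia_i^2=n. \tag{1.1}$$
Every vector $a$ satisfying (1.1) arises in this way, for instance from $v_i=1+a_i/\sqrt n$.

For a random variable $Y$ write $d(Y)=\sup_y|P(Y\le y)-\Phi(y)|$. With the weights fixed, let

- $\Delta$ be the supremum of $d(T^*)$ over all exchangeable samples with $S_n>0$ a.s.;
- $\Delta_0$ be the supremum of $d(T^*)$ over all i.i.d. samples from continuous distributions.

**Remark 1.1.** Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, and put
$$\Sigma_n=\Big\{x\in\mathbb R^n:\sum_jx_j=0,\ \sum_jx_j^2=1\Big\},\qquad W_x=\sum_jx_ja_{\pi(j)}.$$
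We have $T^*=\sum_j a_jx_j$ with $x_j=(X_j-\bar X_n)/(\sqrt nS_n)$. For exchangeable data the law of $T^*$ is therefore a mixture of the laws of $W_x$. Each of these laws occurs, for a randomly permuted copy of $x$. Hence
$$\Delta_0\le\Delta=\sup_{x\in\Sigma_n}d(W_x). \tag{1.2}$$

Section 2 gives the order of $\Delta$ for all weights and evaluates it for normal scores and for Efron's scheme. Section 3 states the expansion behind these results and compares it with earlier work. Section 4 treats $t$-intervals in regression and the spherical uniformity of permutations. Section 5 contains the proofs.

**Notations.** The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$, and is independent of everything else. The variable $\xi$ is drawn uniformly from the list $a_1,\dots,a_n$ and has distribution function $F$. For centered $Y$, Zolotarev's distance from the normal law is
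$$\zeta_2(Y)=\sup\{|E\chi(Y)-E\chi(Z)|:\ \chi\in C^2,\ |\chi''|\le1\}.$$
We put
$$\delta=d(\xi),\qquad \zeta=\zeta_2(\xi),\qquad\lambda=\log(e/\delta).$$
Since $\xi$ has an atom of mass at least $1/n$, we always have $\delta\ge1/(2n)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 2 Worst-case rates via conditioning on the bootstrap weights

For $|p|\le1$ define
$$L(p,y)=P\big(p\xi+\sqrt{1-p^2}\,Z\le y\big)-\Phi(y),\qquad \kappa=\sup_{0<|p|\le1}\ \sup_y\frac{|L(p,y)|}{p^2}.$$
Thus $\kappa$ involves only a single draw from the weights. The supremum is unchanged if we restrict to $p>0$, and $p=1$ shows that $\kappa\ge\delta$.

**Theorem 2.1.** *For every $n\ge3$ and all weights,*
$$c\,\kappa\le\Delta\le C\,\kappa. \tag{2.1}$$
*Moreover,*
$$\max\Big(\frac1{2n},\frac\delta3\Big)\le\Delta_0\le\Delta\le C(\delta+\zeta)\le C\delta\log(e/\delta). \tag{2.2}$$

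No weights do better than $1/(2n)$. The next corollary shows that this order is attained, and that the usual versions of normal scores are not equivalent at this accuracy.

**Corollary 2.1.** *Let $a$ be the multiple of $(b_1,\dots,b_n)$ that satisfies (1.1).*

*(a) If $b_i=\Phi^{-1}\big((i-\tfrac12)/n\big)$, then*
$$\frac1{2n}\le\Delta_0\le\Delta\le\frac Cn .$$

*(b) If $b_i$ is the mean of the $i$-th order statistic of a standard normal sample of size $n$, then $\Delta_0\asymp\Delta\asymp(\log\log n)/n$ as $n\to\infty$.*

*(c) If $b_i=\Phi^{-1}\big((i-\gamma)/(n+1-2\gamma)\big)$ with fixed $\gamma<1$, $\gamma\ne\frac12$, then $\Delta_0\asymp\Delta\asymp(\log n)/n$ as $n\to\infty$, with constants depending on $\gamma$.*

Part (c) covers the scores of van der Waerden ($\gamma=0$) and of Blom ($\gamma=3/8$). In part (a), one constant $C$ serves for normal data, for Cauchy data, and for data in no domain of attraction.

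For Efron's scheme we also treat $T^{**}$. Define $\Delta^{**}$ and $\Delta_0^{**}$ as before, with $T^{**}$ in place of $T^*$. If $S^*=0$, set $T^{**}=-\infty$, $0$ or $+\infty$ according to the sign of its numerator. If all the weights are equal, set all four errors equal to $1$.

**Corollary 2.2.** *Let the weights $(w_1,\dots,w_n)$ be multinomial$(m;\frac1n,\dots,\frac1n)$. For all $n\ge3$ and $m\ge1$,*
$$E_w\Delta_0\asymp E_w\Delta\asymp E_w\Delta_0^{**}\asymp E_w\Delta^{**}\asymp\min\Big(1,\ \frac1{\sqrt n}+\sqrt{\frac nm}\Big).$$

Further resampling therefore improves the order of the worst-case error until $m$ reaches $n^2$, the boundary of the range treated in Corollary 2.1 of [6]. Beyond that point the error stays of order $n^{-1/2}$.

**Remark 2.1.** The logarithm in (2.2) is needed, so $\kappa$ cannot be replaced by $\delta$ in (2.1). Take $r$ large and put $\tau=P(|Z|>r)$ and $\eta=E[Z^2;|Z|>r]\asymp\tau\log(e/\tau)$. In the law of $Z1\{|Z|\le r\}$, move mass $\eta/(2A^2)$ from $0$ to each of $\pm A$. The new law has mean $0$ and variance $1$, and is a weak limit of laws of $\xi$ with $\delta\le2\tau$. Let $n\to\infty$, then $A\to\infty$, then $p\to0$. Taylor's formula gives $p^{-2}L(p,1)\to\eta\phi(1)/2$. Hence there are weights with arbitrarily small $\delta$ and $\kappa\ge c\delta\log(e/\delta)$.

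**Remark 2.2.** Csörgő and Nasari [7] gave Berry–Esseen type bounds conditionally on multinomial weights, assuming a finite third moment. Klartag and Sodin [10] showed that suitable coefficients make a weighted sum of independent variables normal to order $1/n$, with a constant proportional to the fourth moment. Corollary 2.1(a) shows that after centering and Studentizing, this order can be reached with no dependence on the law of the data.

## 3 An expansion via conditioning on the sample

Suppose now that the weights are assigned to the observations in uniformly random order. Given the sample, $T^*$ is then distributed as the linear permutation statistic $W_x$.

Bolthausen's theorem [4] gives $d(W_x)\le CE|\xi|^3\sum_j|x_j|^3$; see Roos [14] for refinements. This bound is never below $cn^{-1/2}$, and it says nothing when a few observations dominate. Edgeworth expansions (Bickel and van Zwet [2], Schneller [15]) reach higher accuracy, but they too need the individual $x_j$ to be small.

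That normal-looking scores compensate for non-normal data is an old idea, found in the moment calculations of Box and Watson [5]. At the level of weak limits it is explained by the series representation of Janssen and Pauls [9], and we claim no novelty for the qualitative statement that $\Delta\to0$ if and only if $\delta\to0$. For *independent* summands close to normal there are quantitative bounds going back to Paulauskas and Zolotarev; see Mattner [11]. For permutation statistics we know of no earlier rate that is uniform over $\Sigma_n$.

**Theorem 3.1.** *For every $a$ satisfying (1.1) and every $x\in\Sigma_n$,*
$$\sup_y\Big|P(W_x\le y)-\Phi(y)-\sum_{j=1}^nL(x_j,y)\Big|\le C\delta. \tag{3.1}$$

The sum in (3.1) is the first term of Bergström's expansion [1] for independent draws from the weights. The theorem says that all further terms, together with the whole effect of drawing without replacement, amount to at most $C\delta$.

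**Remark 3.1.** The proof has two main steps. First, an order-preserving coupling replaces the weight attached to the largest $|x_j|$ by an independent normal variable, at cost $C\delta$. Second, the characteristic function of the remaining sum is estimated through a differential equation. The one normal summand suffices to suppress the high frequencies. The differential equation follows the method of Stein and Tikhomirov [16], with random transpositions as in [4]. Bounds on permutation characteristic functions by cosines, as in Lemma 5.3, are also a known device; see [14].

## 4 Accuracy of $t$-intervals and spherical uniformity

The permutations of $a$ lie on the sphere $\sqrt n\,\Sigma_n$. Let $\Theta$ be uniformly distributed on this sphere. The spherical cap discrepancy of the orbit of $a$ is
$$\mathcal D=\sup_{x\in\Sigma_n}\sup_y\big|P(W_x\le y)-P(\langle x,\Theta\rangle\le y)\big|.$$
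Perlman [12, Questions 1–3] asked for which vectors $\mathcal D$ is small, and whether it can tend to zero as $n\to\infty$. He showed that $\delta\to0$ is necessary [12, Proposition 2.10].

The same quantity governs the classical $t$-interval for the slope in the regression $Y_i=\alpha+\beta a_i+X_i$.

**Theorem 4.1.** *(a) For every $a$ satisfying (1.1), $\mathcal D\asymp\kappa$ and $\mathcal D\ge1/(2n)$. For the scores of Corollary 2.1(a), $\mathcal D\le C/n$.*

*(b) If these scores are used as the design, then the coverage probability of every one-sided or two-sided Student $t$-interval for $\beta$ is within $C/n$ of its nominal level, for all exchangeable errors with $S_n>0$ a.s.*

Since $T^*$ is invariant under shifts of the data, no such claim is made about intervals for the mean.

## 5 Proofs

We begin with two lemmas on the weights. We then deduce the results of Section 2 from Theorem 3.1. The proof of that theorem comes afterwards and does not use Section 2. Write $D=F-\Phi$.

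**Lemma 5.1.** *We have*
$$\int(1+|u|)|D(u)|\,du\le C\delta\lambda,\qquad\int u^2|D(u)|\,du\le C\sqrt n\,\delta,$$
$$E\xi^4\le Cn\delta,\qquad E\xi^6\le C(n\delta)^2.$$

### Proof of Lemma 5.1

Put $r=2\sqrt\lambda$. Then $E[|Z|^k;|Z|>r]\le C\delta$ for $0\le k\le3$, and $P(|\xi|>r)\le C\delta$. Also
$$\big|E(|\xi|\wedge r)^k-E(|Z|\wedge r)^k\big|\le2\delta r^k. \tag{5.1}$$
Taking $k=2$ and using $E\xi^2=EZ^2$, we get $E[\xi^2;|\xi|>r]\le C\delta\lambda$. In particular $a_i^2\le Cn\delta\lambda$ whenever $|a_i|>r$. Hence
$$E[|\xi|^k;|\xi|>r]\le Cn^{k/2-1}(\delta\lambda)^{k/2},\qquad2\le k\le6. \tag{5.2}$$
The moment bounds follow from (5.1) and (5.2), since $n\delta\ge\frac12$ and $\delta\lambda^3\le C$. The integral bounds follow from $r^3\le C\sqrt n$ and
$$\int|u|^{k-1}|D(u)|\,du\le2\delta r^k+E[|\xi|^k;|\xi|>r]+E[|Z|^k;|Z|>r],\qquad k=1,2,3.\qquad\square$$

**Lemma 5.2.** *We have $\zeta\le C\delta\lambda$ and $|L(p,y)|\le\delta$. If $p^2\le\frac12$, then*
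$$|L(p,y)|\le Cp^2\min\big(\zeta,\ |p|\sqrt n\,\delta\big).$$
*In particular $\kappa\le C(\delta+\zeta)\le C\delta\lambda$.*

### Proof of Lemma 5.2

Integration by parts gives $E\chi(\xi)-E\chi(Z)=-\int\chi'D$. By (1.1), we may first subtract from $\chi$ its Taylor polynomial at $0$ of degree one or two. Thus
$$|E\chi(\xi)-E\chi(Z)|\le\min\Big(\|\chi''\|_\infty\int|u||D|,\ \ \|\chi'''\|_\infty\int u^2|D|\Big).$$
With Lemma 5.1 this bounds $\zeta$. Conditioning on $Z$ gives $|L|\le\delta$. Finally, $L(p,y)=E\chi(\xi)-E\chi(Z)$ for $\chi(u)=\Phi\big((y-pu)/\sqrt{1-p^2}\big)$. If $p^2\le\frac12$, then $|\chi''|\le Cp^2$ and $|\chi'''|\le C|p|^3$. $\square$

### Proof of Theorem 2.1

By (1.2) and Theorem 3.1, $\Delta\le\kappa+C\delta\le C\kappa$. With Lemma 5.2 this gives all the upper bounds.

For the lower bound in (2.2), take
$$X_i=e^{KU_i},\qquad U_i\ \text{i.i.d. uniform on }(0,1),\qquad K\to\infty. \tag{5.3}$$
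The sample divided by its maximum converges a.s. to a uniformly chosen coordinate vector. So $T^*$ converges in law to $\theta\xi$, where $\theta=\sqrt{n/(n-1)}$. Therefore
$$\Delta_0\ge d(\theta\xi)\ge\max\big(1/(2n),\ \delta-1/n\big),$$
which also gives $\delta\le3\Delta_0$.

For the lower bound in (2.1) it now suffices to show that
$$p^{-2}|L(p,y)|\le4\Delta+C\delta,\qquad 0<p\le1. \tag{5.4}$$
By Lemma 5.2,
$$|L(p,y)|\le Cp^2\delta\qquad\text{if } p^2>\tfrac12\ \text{ or }\ |p|\le2/\sqrt n. \tag{5.5}$$
For the remaining $p$ put $k=\lfloor1/(2p^2)\rfloor$ and $N=n-k$. Then $\frac14\le kp^2\le\frac12$ and $1\le k\le n/8$. Let
$$x_1=\dots=x_k=p,\qquad x_j=-kp/N+\eta\epsilon_j\quad(j>k).$$
Here the $\epsilon_j$ have sum zero and equal $\pm1$, except for one zero when $N$ is odd. Since $kp^2+k^2p^2/N\le\frac12+\frac1{14}$, some $\eta\in[0,(N-1)^{-1/2}]$ makes $x\in\Sigma_n$. Then $|x_j|\le2/\sqrt n$ for $j>k$. Theorem 3.1 and (5.5) give $\Delta\ge k|L(p,y)|-C\delta$, which implies (5.4). $\square$

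### Proof of Corollary 2.1

We first record the effect of standardizing. Let $\sum_i b_i=0$, and let $\xi_b$ be a uniform draw from the $b_i$, with distribution function $F_b$. Put
$$s_b^2=E\xi_b^2,\qquad\delta_b=d(\xi_b),\qquad\zeta_b=\zeta_2(\xi_b),\qquad a=b/s_b.$$
Testing with $\chi(u)=u^2/2$, and arguing as in Lemma 5.2, we get
$$\tfrac12|s_b^2-1|\le\zeta_b\le\int|u||F_b(u)-\Phi(u)|\,du. \tag{5.6}$$

Suppose that $\zeta_b\le\frac14$. We have $|F(u)-\Phi(s_bu)|\le\delta_b$ and $\sup_u|\Phi(s_bu)-\Phi(u)|\asymp|s_b^2-1|$. If $\chi'(0)=0$ and $|\chi''|\le1$, then $E|\chi(\xi_b/s_b)-\chi(\xi_b)|\le|s_b^2-1|/2$, so $\zeta\le2\zeta_b$. Now (2.2) gives
$$c|s_b^2-1|-\delta_b\le3\Delta_0,\qquad\Delta\le C(\delta_b+\zeta_b). \tag{5.7}$$
The second inequality holds trivially when $\zeta_b>\frac14$.

(a) Here $\delta_b=1/(2n)$, so it suffices to show that $\zeta_b\le C/n$. Two integrations by parts give $\zeta_b\le\int|D_2|$, where $D_2(u)=\int_{-\infty}^u(F_b-\Phi)$ is an even function. Put $q=b_n>0.9$, so that $\Phi(-q)=1/(2n)$.

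For $u\le-q$, the inequality $\Phi(u)\le\phi(u)/|u|$ gives $|D_2(u)|\le\Phi(u)/q$. Hence
$$\int_{-\infty}^{-q}|D_2|\le\frac1{2nq^2},\qquad|D_2(-q)|\le\frac1{2nq}.$$

Next, $F_b-\Phi=n^{-1}\psi(n\Phi)$ with $\psi(v)=\lfloor v+\frac12\rfloor-v$. The integral of $\psi$ over any interval is at most $\frac18$ in absolute value. For $-q\le u\le0$, the second mean value theorem gives
$$|D_2(u)-D_2(-q)|=\frac1{n^2}\Big|\int_{1/2}^{n\Phi(u)}\frac{\psi(v)\,dv}{\phi(\Phi^{-1}(v/n))}\Big|\le\frac1{8n^2\phi(q)}\le\frac1{4nq}.$$
So $\int_{-q}^0|D_2|\le1/n$, and (a) follows.

(b) Let $Z_{(i)}$ be the normal order statistics. Since $\log\Phi$ is concave,
$$\log\Phi(b_i)\ge E\log\Phi(Z_{(i)})=-\sum_{k=i}^n\frac1k\ge\log\frac{i-1}n.$$
By symmetry $\Phi(b_i)\le i/n$, so $\delta_b\le1/n$. Expanding $\chi(Z_{(i)})$ about $b_i$ gives
$$2\zeta_b\le\frac1n\sum_i\operatorname{Var}Z_{(i)}=1-s_b^2.$$

The number $2(1-s_b^2)$ is the expected squared quadratic Wasserstein distance between the empirical measures of two independent normal samples of size $n$. By convexity and the triangle inequality, it lies between one and four times the expected squared distance from one such measure to the normal law. The latter has order $(\log\log n)/n$ by Bobkov and Ledoux [3, Corollary 6.14]. Now apply (5.7).

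(c) Here $\delta_b=O(1/n)$ and $b_1^2=b_n^2\sim2\log n$. By (5.6),
$$\zeta_b\le\delta_bb_n^2+2\Phi(-b_n)=O((\log n)/n).$$
Put $N=n+1-2\gamma$ and $K(v)=\Phi^{-1}(v)^2$. Then $\int_0^1K=1$, and $K(v)\sim2\log(1/v)$ as $v\to0$. With $u=\Phi^{-1}(v)$,
$$K''(v)=2(1+u^2)/\phi(u)^2\le C\min(v,1-v)^{-2}.$$
The midpoint rule therefore gives
$$\sum_{i=2}^{n-1}b_i^2=N-2N\int_0^{(3/2-\gamma)/N}K+O(1)=n-(6-4\gamma+o(1))\log n.$$
Hence $s_b^2=1-(2-4\gamma+o(1))(\log n)/n$, and (5.7) completes the proof. $\square$

### Proof of Corollary 2.2

Put $\mu=m/n$ and $b_i=(w_i-\mu)/\sqrt\mu$, so that $Es_b^2\le1$. For the upper bounds we may assume $\mu\ge1$.

*Upper bound for $T^*$.* Let $F_\mu$ be the standardized Poisson$(\mu)$ distribution function. Its sixth moment is bounded. The nonuniform Berry–Esseen inequality [13], applied to $\lfloor\mu\rfloor$ Poisson summands, gives
$$|F_\mu(u)-\Phi(u)|\le C\mu^{-1/2}(1+|u|)^{-3}.$$
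The empirical distribution function $\hat F_k$ of $k$ independent draws from $F_\mu$ satisfies
$$E\sup_u|\hat F_k-F_\mu|+E\int|u||\hat F_k-F_\mu|\,du\le Ck^{-1/2}.$$
This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and from $F_\mu(1-F_\mu)\le C(1+|u|)^{-6}$.

For $k\le\lceil n/2\rceil$, the density of any $k$ of the $w_i$ with respect to independent Poisson$(\mu)$ variables is at most
$$\frac{\max_jP(\mathrm{Poisson}((n-k)\mu)=j)}{P(\mathrm{Poisson}(m)=m)}\le C.$$
Applying these bounds to each half of the weights, we obtain
$$E_w(\delta_b+\zeta_b)\le C(n^{-1/2}+\mu^{-1/2}). \tag{5.8}$$
The bound for $E_w\Delta$ follows from (5.7). Equal weights are covered too, since then $\zeta_b\ge\frac12$.

*Upper bound for $T^{**}$.* Put $\epsilon=s_b/\sqrt\mu$. By (5.6) and (5.8) it suffices to prove that
$$\Delta^{**}\le\Delta+C(\epsilon+|s_b-1|), \tag{5.9}$$
and we may assume that $\epsilon+|s_b-1|$ is small. As in Remark 1.1, the law of $T^{**}$ is a mixture over $x\in\Sigma_n$ of the laws of
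$$\frac{s_bW_x}{(1+\epsilon U-\epsilon^2W_x^2/n)^{1/2}},\qquad U=\sum_jx_j^2a_{\pi(j)}.$$
Both $EU^2$ and $EW_x^2$ are at most $2$. So, outside an event of probability $4\epsilon$, we have $U^2,W_x^2\le1/\epsilon$. The denominator then equals $1+\epsilon U/2+\vartheta$ with $|\vartheta|\le2\epsilon$, and the ratio is at most $y$ exactly when
$$\sum_jx_j'a_{\pi(j)}\le y(1+\vartheta),\qquad x_j'=s_bx_j-\frac{\epsilon y}2\Big(x_j^2-\frac1n\Big).$$
The vector $x'$ has sum zero, and its Euclidean norm satisfies $\big|\|x'\|-s_b\big|\le\epsilon|y|/2$.

Let $|y|\le\epsilon^{-1/2}$. By (1.2), the distribution function of the ratio at $y$ is within $\Delta+4\epsilon$ of the interval with endpoints $\Phi\big((y\pm2\epsilon|y|)/\|x'\|\big)$. These endpoints differ from $\Phi(y)$ by at most
$$C\big(|s_b-1|+\epsilon(1+|y|)\big)|y|\,\phi(y/4)\le C(|s_b-1|+\epsilon).$$
Monotonicity handles larger $|y|$. This proves (5.9).

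*Lower bounds.* For the samples (5.3), each of $T^*$ and $T^{**}$ converges in law to a function of $\xi$ that has the sign of $\xi$ and takes values in $[-\infty,\infty]$. Hence $\Delta_0$ and $\Delta_0^{**}$ are both at least
$$\max\Big(\frac1{2n}\max_k\#\{i:w_i=k\},\ \Big|\frac Nn-\frac12\Big|\Big),\qquad N=\#\{i:w_i\le\mu\}.$$

At least three quarters of the integers $w_i$ lie within $2s_b\sqrt\mu$ of $\mu$. So the first term is at least $\frac38(1+4s_b\sqrt\mu)^{-1}$, and by Jensen's inequality its mean is at least $c\min(1,\mu^{-1/2})$. This settles the case $\mu\le n$. The first term is also at least $1/(2n)$, which settles the case of bounded $n$.

Now let $\mu>n$ with $n$ large. Condition on the sums $w_{2i-1}+w_{2i}$, $i\le n/2$. The contributions $N_i$ of these pairs to $N$ are then independent. Let $N_i'$ be conditionally independent copies. By symmetrization and the inequalities of Khinchine and Cauchy–Schwarz,
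$$E|N-n/2|\ge\tfrac12E\Big|\sum_i(N_i-N_i')\Big|\ge cE\Big(\sum_i(N_i-N_i')^2\Big)^{1/2}\ge c\sqrt n\,P(N_1\ne N_1').$$
As $n,\mu\to\infty$, the standardized first pair and its copy converge jointly in law to $(G+G_1,\,G-G_1,\,G+G_2,\,G-G_2)/\sqrt2$, with $G,G_1,G_2$ independent standard normal. So $P(N_1\ne N_1')$ has a positive limit, and the mean of the second term is at least $cn^{-1/2}$. $\square$

### Proof of Theorem 3.1

Put $c_0=1/200$. By Lemma 5.2 the left side of (3.1) is bounded by an absolute constant. We may therefore assume $\delta\le c_0$, so that $n\ge100$. After reordering, and changing the signs of both $a$ and $x$ if necessary, we may also assume
$$a_1\le\dots\le a_n,\qquad x_1\ge\dots\ge x_n,\qquad p:=x_1=\max_j|x_j|.$$
Write
$$u_j=a_{\pi(j)},\qquad W_z=\sum_jz_ju_j,\qquad R=\sum_{j\ge2}x_ju_j.$$
Let $\mathcal Z$ be the set of vectors obtained from $x$ by replacing $x_1$, and at most two further coordinates, by zero.

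Split $\{2,\dots,n\}$ into its residue classes $B_1,\dots,B_4$ modulo $4$, which we call blocks. Each has at least $n/5$ elements. The sequence $(x_j)$ is monotone, and $(x_j^2)$ consists of two monotone pieces. So the four block sums of $(x_j)$ differ by $O(p)$, and those of $(x_j^2)$ differ by $O(p^2)$. For $z\in\mathcal Z$ it follows that
$$\Big|\sum_{j\in B_l}z_j\Big|\le Cp,\qquad\sum_{j\in B_l}(z_j-\bar z_l)^2\ge\frac14-Cp^2, \tag{5.10}$$
where $\bar z_l$ is the mean of $z$ on $B_l$. For $l,l'\in\{1,\dots,4\}$, possibly equal, let $\mathcal F_{ll'}$ be generated by the $\pi(j)$ with $j\in\{1\}\cup B_l\cup B_{l'}$.

We need three lemmas, which are proved below.

**Lemma 5.3.** *There is an absolute constant $c_1\in(0,\frac12]$ such that, with $\omega(t)=\exp(-c_1\min(t^2,p^{-2}))$,*
$$\big|E[e^{itW_z}\mid\mathcal F_{ll'}]\big|\le C\omega(t)\qquad\text{for } z\in\mathcal Z,\ |t|\le c_0/(p\delta).$$

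**Lemma 5.4.** *We have $\sup_y|P(W_x\le y)-P(pZ+R\le y)|\le C\delta$.*

**Lemma 5.5.** *Let $g(s)=Ee^{is\xi}-e^{-s^2/2}$ and*
$$\Psi(t)=e^{-(1-p^2)t^2/2}+\sum_{j\ge2}g(tx_j)\,e^{-(1-p^2-x_j^2)t^2/2}.$$
*Then $|Ee^{itR}-\Psi(t)|\le C\delta\,t^2(1+|t|)^5\omega(t)$ for $|t|\le c_0/(p\delta)$.*

The function $e^{-p^2t^2/2}\Psi(t)$ is the Fourier–Stieltjes transform of
$$G(y)=\Phi(y)+\sum_{j\ge2}L(x_j,y).$$
Since $|g(s)|\le s^2$, and $x_j^2\le\frac12$ for $j\ge2$, Fourier inversion gives $|G'|\le C$. Moreover
$$e^{-p^2t^2/2}\omega(t)\le Ce^{-c|t|},$$
because $p^2t^2/2+c_1p^{-2}\ge\sqrt{2c_1}\,|t|$. Esseen's smoothing inequality [13], with $T=c_0/\delta$, and Lemma 5.5 now give
$$\sup_y|P(pZ+R\le y)-G(y)|\le C\int_{-T}^Te^{-p^2t^2/2}\,\frac{|Ee^{itR}-\Psi(t)|}{|t|}\,dt+\frac{C\sup|G'|}T\le C\delta.$$
Together with Lemma 5.4 and $|L(x_1,y)|\le\delta$, this proves (3.1). $\square$

### Proof of Lemma 5.3

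For $0<|s|\le2c_0/\delta$ and $\theta\in\mathbb R$, let
$$A=\{u:\operatorname{dist}(s(u-\theta),2\pi\mathbb Z)\le c_0\min(|s|,1)\}.$$
This set meets $[-4,4]$ in at most $2+2|s|$ intervals, each of length at most $2c_0\min(1,1/|s|)$. Every interval $I$ satisfies $P(\xi\in I)\le2\delta+|I|/2$. Hence
$$P(\xi\in A)\le P(|Z|>4)+6\delta+12c_0\le\tfrac1{10}.$$
So among any collection of at least $n/5$ of the weights, at least half lie outside $A$. If $u$ is drawn uniformly from such a collection, then
$$E|\cos(s(u-\theta)/2)|\le\exp(-c\min(s^2,1)). \tag{5.11}$$

Choose two blocks $B,B'$ other than $B_l,B_{l'}$. Averaging over all maximal pairings of $B$ and using (5.10), we find disjoint pairs $\{j,k\}$ in $B$ with
$$\sum_{\{j,k\}}(z_j-z_k)^2\ge\tfrac14-Cp^2.$$
Swapping the two values of $\pi$ within each pair, independently with probability $\frac12$, preserves the conditional law of $\pi$. Therefore
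$$\big|E[e^{itW_z}\mid\mathcal F_{ll'}]\big|\le E\Big[\prod_{\{j,k\}}\big|\cos\big(t(z_j-z_k)(u_j-u_k)/2\big)\big|\ \Big|\ \mathcal F_{ll'}\Big].$$

Reveal the values of $\pi$ on the pairs one at a time. Since $B'$ is never revealed, each new value is uniform on a set of at least $n/5$ indices. Apply (5.11) to the second member of each pair, with $s=t(z_j-z_k)$. As $|z_j-z_k|\le2p$, the last display is at most
$$\exp\Big(-c\sum_{\{j,k\}}\min\big(t^2(z_j-z_k)^2,1\big)\Big)\le\exp\Big(-\frac c4\min(t^2,p^{-2})\Big(\frac14-Cp^2\Big)\Big)\le C\omega(t).\qquad\square$$

### Proof of Lemma 5.4

*The coupling.* Let $J=\pi(1)$, and let $\tau(1),\dots,\tau(n-1)$ list the indices $2,\dots,n$ in increasing order of their values under $\pi$. Then $J$ and $\tau$ are uniform and independent. We have $W_x=pa_J+R$ and $R=R(J)$, where
$$R(i)=\sum_{k<i}x_{\tau(k)}a_k+\sum_{k\ge i}x_{\tau(k)}a_{k+1}.$$
Put $j_0=\lceil n/2\rceil$ and $R_0=R(j_0)$. Note that $|a_{j_0}|\le1$, because $|\Phi(a_{j_0})-\frac12|\le\delta$. Since $R_0$ is independent of $J$,
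$$|P(pa_J+R_0\le y)-P(pZ+R_0\le y)|\le\delta.$$
It therefore suffices to prove, for both $Y=a_J$ and $Y=Z$, that
$$P\big(|pY+R_0-y|\le|R-R_0|\big)\le C\delta. \tag{5.12}$$

*The size of $R-R_0$.* With $\ell_k=a_{k+1}-a_k$ we have $R(k)-R(k+1)=\ell_kx_{\tau(k)}$. Put $Y_{k,l}=x_{\tau(k)}1\{\tau(k)\in B_l\}$, and for integers $h\ge1$ let
$$\eta_{h,l}=4\max_{i:\,|a_i|\le h}\Big|\sum_{i\wedge j_0\le k<i\vee j_0}\ell_kY_{k,l}\Big|.$$
If $|a_J|\le h$, then $|R-R_0|\le\max_l\eta_{h,l}$. The variable $\eta_{h,l}$ is nondecreasing in $h$, and is measurable with respect to $\mathcal G_l=\sigma(\tau^{-1}(j):j\in B_l)$. We claim that
$$E\eta_{h,l}\le Ch\min\big(n^{-1/2},\ \delta e^{h^2/4}\big). \tag{5.13}$$

Treat $i>j_0$ and $i<j_0$ separately, in each case revealing the $\tau(k)$ successively outward from $j_0$. The conditional mean $\mu_k$ of the next $Y_{k,l}$ is the average of the unrevealed values. These form a simple random sample of size at least $n/2$, from a population with mean $O(1/n)$ by (5.10) and with mean square at most $1/(n-1)$. So $E\mu_k^2\le C/n^2$. Doob's inequality for the martingale with increments $\ell_k(Y_{k,l}-\mu_k)$ gives
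$$E\eta_{h,l}\le Cn^{-1/2}\Big(\sum\ell_k^2\Big)^{1/2}+Cn^{-1}\sum\ell_k,$$
where the sums run over those $k$ with $[a_k,a_{k+1}]\subset[-h,h]$.

Clearly $\sum\ell_k\le2h$ and $\sum\ell_k^2\le4h^2$. Since $F$ is constant on $[a_k,a_{k+1})$, we have $\Phi(a_{k+1})-\Phi(a_k)\le2\delta$. The Cauchy–Schwarz inequality then gives
$$\ell_k^2\le2\delta\int_{a_k}^{a_{k+1}}\frac{du}{\phi(u)},\qquad\text{so}\qquad\sum\ell_k^2\le C\delta he^{h^2/2}.$$
As $1/n\le2\delta$, (5.13) follows.

*The concentration of $R_0$.* The conditional law of $R_0$ given $\mathcal G_l$ is the conditional law of $R$ given $\mathcal F_{ll}$ on the event $J=j_0$. Esseen's concentration inequality [13] states that, for any random variable $V$,
$$\sup_vP(v\le V\le v+p)\le Cp\int_{-1/p}^{1/p}|Ee^{itV}|\,dt.$$
With Lemma 5.3 it gives, for every interval $I$,
$$P(R_0\in I\mid\mathcal G_l)\le C(p+|I|). \tag{5.14}$$

*Proof of (5.12).* Put $H=\lceil2\sqrt\lambda\rceil$ and $I_h=\{u:h-1\le|u|\le h\}$. Then $P(|\xi|>H)\le C\delta$ and $H^2\le C\sqrt n$. So it is enough to fix $l$, write $\eta_h=\eta_{h,l}$, and show that
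$$\sum_{h=1}^HP_h\le C\delta,\qquad\text{where }P_h=P\big(a_J\in I_h,\ |pY+R_0-y|\le\eta_h\big).$$
From (5.13) we have
$$\sum_{h\ge1}\phi(h-1)E\eta_h\le C\delta,\qquad H\,E\eta_H\le C. \tag{5.15}$$

Let $Y=Z$. By (5.14), the conditional density of $pZ+R_0$ given $\mathcal G_l$ is bounded by $C$. Since $J$ is independent of $(\tau,Z)$, we get $P_h\le C(\delta+\phi(h-1))E\eta_h$. Summing and using (5.15) gives the claim.

Let $Y=a_J$. Put $v=(y-R_0)/p$, and let $A_h$ be the event that $[v-\eta_h/p,\,v+\eta_h/p]$ meets $I_h$. The intersection consists of at most two intervals, of total length at most $2\min(1,\eta_h/p)$. Conditioning on $\tau$ gives
$$P_h\le E\Big[1_{A_h}\big(4\delta+2\phi(h-1)\min(1,\eta_h/p)\big)\Big].$$
By (5.14), $P(A_h\mid\mathcal G_l)\le C(p+\eta_h)$. Since $(p+\eta_h)\min(1,\eta_h/p)\le2\eta_h$, it follows that
$$P_h\le4\delta P(A_h)+C\phi(h-1)E\eta_h.$$

By (5.15) it remains to show that $\sum_{h\le H}P(A_h)\le C$. If $p\le1/H$, this sum is at most $CH(p+E\eta_H)\le C$. If $p>1/H$, note that at most $2+2\eta_H/p$ of the events $A_1,\dots,A_H$ can occur together. The sum is then at most $2+2HE\eta_H\le C$. $\square$

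### Proof of Lemma 5.5

Throughout, $|t|\le c_0/(p\delta)$. For $z\in\mathcal Z$ put $f_z(t)=Ee^{itW_z}$ and $\sigma_z^2=\sum_j z_j^2$. Let $z^{(j)}$ be $z$ with its $j$-th coordinate replaced by zero. Write $u_{jk}=u_k-u_j$ and
$$\rho(s)=iE[(\xi-is)e^{is\xi}]=g'(s)+sg(s).$$
Integration by parts gives $|g(s)|\le|s|\int|D|$ and $|g'(s)|=|\int u(e^{isu}-1)\,dD(u)|\le2|s|\int|u||D|$. By Lemma 5.1,
$$\sum_j|z_j\rho(tz_j)|\le C\delta\lambda\,|t|(1+|t|). \tag{5.16}$$

*The differential equation.* Transposing $\pi(j)$ and $\pi(k)$, and averaging over $k$, we obtain
$$f_z'+\sigma_z^2tf_z=i\sum_jz_jE\big[(u_j-itz_j)e^{itW_z}\big]=\frac in\sum_{j,k}z_jE\big[(u_k-itz_j)\,e^{itW_z}e^{itz_ju_{jk}}e^{-itz_ku_{jk}}\big].$$
The sum $\frac in\sum_k(u_k-itz_j)e^{itz_ju_k}$ is not random, and equals $\rho(tz_j)$. Writing the last exponential above as $1+(e^{-itz_ku_{jk}}-1)$, we find
$$f_z'(t)+\sigma_z^2tf_z(t)=\sum_jz_j\rho(tz_j)f_{z^{(j)}}(t)+r_z(t). \tag{5.17}$$
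Here, since $z_1=0$,
$$r_z(t)=\frac in\sum_{l,l'}E[e^{itW_z}Q_{ll'}],\qquad Q_{ll'}=\sum_{j\in B_l,\ k\in B_{l'}}z_j(u_k-itz_j)e^{itz_ju_{jk}}\big(e^{-itz_ku_{jk}}-1\big).$$

*The remainder.* Let $K$ be a block, possibly with one index removed, and let $(Y_k)_{k\in K}$ be exchangeable with $E|Y_k|^2=M$. Expanding the square and using (5.10) gives
$$E\Big|\sum_{k\in K}z_kY_k\Big|^2\le\Big(2\sum_Kz_k^2+\Big(\sum_Kz_k\Big)^2\Big)M\le CM. \tag{5.18}$$

Write the general term of $Q_{ll'}$ as $z_j(u_k+\alpha_{jk})(-itz_ku_{jk}+\beta_{jk})$. Here $\alpha_{jk}$ is a function of $(tz_j,u_j,u_k)$, $\beta_{jk}$ is a function of $(tz_k,u_j,u_k)$, and
$$|\alpha_{jk}|\le|tz_j|(1+|u_ku_{jk}|),\qquad|\beta_{jk}|\le t^2z_k^2u_{jk}^2/2.$$
Multiplying out gives four sums, in each of which the terms with $j=k$ vanish. We bound their $L^1$ norms.

1. The sum of the terms $-itz_jz_ku_ku_{jk}$ equals
$$-it\Big[\sum_jz_j\sum_kz_ku_k^2-\sum_jz_ju_j\sum_kz_ku_k\Big].$$
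By (5.10) and (5.18) its norm is at most $C|t|(E\xi^4)^{1/2}$.
2. For the terms $-itz_jz_k\alpha_{jk}u_{jk}$, fix $j$ and apply (5.18) to the sum over $k\ne j$. The total is at most $Ct^2(E\xi^6)^{1/2}$.
3. For the terms $z_ju_k\beta_{jk}$, fix $k$ and apply (5.18) to the sum over $j\ne k$. The total is at most $Ct^2(E\xi^6)^{1/2}$.
4. For the terms $z_j\alpha_{jk}\beta_{jk}$, the triangle inequality gives $C|t|^3E\xi^4$.

By Lemma 5.1, $E|Q_{ll'}|\le Cn\delta|t|(1+|t|)^2$. Since $Q_{ll'}$ is $\mathcal F_{ll'}$-measurable, Lemma 5.3 yields
$$|r_z(t)|\le C\delta\,|t|(1+|t|)^2\omega(t). \tag{5.19}$$

*Integration.* For $|s|\le|t|$, put $q=\min(t^2,p^{-2})-\min(s^2,p^{-2})$. Then $0\le q\le p^{-2}$ and $t^2-s^2\ge q$. Since $\sigma_z^2\ge1-3p^2$, we have $\sigma_z^2(t^2-s^2)\ge q-3$. As $c_1\le\frac12$, this gives
$$e^{-\sigma_z^2(t^2-s^2)/2}\,\omega(s)\le C\omega(t). \tag{5.20}$$
The solution of $\varphi'+\sigma_z^2t\varphi=\psi$ with $\varphi(0)=0$ is
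$$\varphi(t)=\int_0^te^{-\sigma_z^2(t^2-s^2)/2}\psi(s)\,ds.$$
We use this formula twice, together with (5.20).

First let $z$ be obtained from $x$ by replacing $x_1$ and one further coordinate by zero. Then every $z^{(j)}$ lies in $\mathcal Z$, so $|f_{z^{(j)}}|\le C\omega$ by Lemma 5.3. From (5.16), (5.17) and (5.19) we get
$$|f_z(t)-e^{-\sigma_z^2t^2/2}|\le C\delta\lambda(1+|t|)^4\omega(t). \tag{5.21}$$

Now let $z=(0,x_2,\dots,x_n)$, so that $W_z=R$. We have $\Psi(0)=1$, and differentiation shows that
$$\Psi'+\sigma_z^2t\Psi=\sum_jz_j\rho(tz_j)\,e^{-(\sigma_z^2-z_j^2)t^2/2}.$$
Subtract this from (5.17) and apply (5.21) to each $z^{(j)}$, $j\ge2$. By (5.16) and (5.19), the difference $\varphi=f_z-\Psi$ satisfies
$$|\varphi'+\sigma_z^2t\varphi|\le C(\delta+\delta^2\lambda^2)\,|t|(1+|t|)^5\omega(t).$$
Since $\delta\lambda^2\le C$, one more integration proves the lemma. $\square$

### Proof of Theorem 4.1

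(a) The distribution function $G_n$ of $\langle x,\Theta\rangle$ is continuous and does not depend on $x\in\Sigma_n$. A coordinate of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ is within $C/N$ of $Z$ in total variation (Diaconis and Freedman [8]). Taking $N=n-1$ and rescaling gives $\sup|G_n-\Phi|\le C/n$. Hence $|\mathcal D-\Delta|\le C/n$.

For $x$ proportional to $(n-1,-1,\dots,-1)$, the variable $W_x$ has an atom of mass at least $1/n$, so $\mathcal D\ge1/(2n)$. As also $\Delta\ge1/(2n)$, we conclude that $\mathcal D\asymp\Delta$. Now apply Theorem 2.1 and Corollary 2.1(a).

(b) The Student pivot for $\beta$ equals $\sqrt{n-2}\,T^*/\sqrt{n-T^{*2}}$, where $T^*$ is computed from the errors. This is an increasing function of $T^*$. For i.i.d. normal errors, $T^*$ has distribution function $G_n$ and the interval is exact. For exchangeable errors, the distribution function of $T^*$ is within $\mathcal D$ of $G_n$ by Remark 1.1. The coverage error is therefore at most $2\mathcal D\le C/n$. $\square$

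## References

[1] Bergström, H. (1951). On asymptotic expansions of probability functions. *Skandinavisk Aktuarietidskrift* **34**, 1–34.

[2] Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. *Annals of Statistics* **6**, 937–1004.

[3] Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society* **261**, no. 1259.

[4] Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **66**, 379–386.

[5] Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. *Biometrika* **49**, 93–106.

[6] Csörgő, M., Martsynyuk, Yu. V. and Nasari, M. M. (2012). Another look at bootstrapping the Student $t$-statistic. arXiv:1209.4089.

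[7] Csörgő, M. and Nasari, M. M. (2015). Inference from small and big data sets with error rates. *Electronic Journal of Statistics* **9**, 535–566.

[8] Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **23**, 397–423.

[9] Janssen, A. and Pauls, T. (2003). How do bootstrap and permutation tests work? *Annals of Statistics* **31**, 768–806.

[10] Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. *Theory of Probability and Its Applications* **56**, 403–419.

[11] Mattner, L. (2024). A convolution inequality, yielding a sharper Berry–Esseen theorem for summands Zolotarev-close to normal. *Theory of Probability and Mathematical Statistics* **111**.

[12] Perlman, M. D. (2019). How uniform is the uniform distribution on permutations? arXiv:1901.03386.

[13] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Clarendon Press, Oxford.

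[14] Roos, B. (2020). On the accuracy in a combinatorial central limit theorem: the characteristic function method. arXiv:2004.11739.

[15] Schneller, W. (1989). Edgeworth expansions for linear rank statistics. *Annals of Statistics* **17**, 1103–1123. Corrected and consolidated version: arXiv:2607.05284.

[16] Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* **25**, 790–809.
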